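# On Finding Discrete Brouwer Fixed Points When the Degree Is Large

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A direction-preserving function on the grid $[n]^d$ has a zero whenever its boundary values have nonzero degree, and the bisection method of Chen and Deng finds one with $O(n^{d-1})$ queries. We ask how much easier the search becomes if the degree is promised to be at least $k$ in absolute value. We answer this for every fixed $d\ge2$ and every $k$ up to a constant fraction of the largest possible degree.

Deterministic algorithms gain at most a constant factor: they need $\Theta(n^{d-1})$ queries throughout. In the plane, the randomized complexity is $\Theta(\min\{n,(n^2/k)^{2/3}\})$, attained by a new algorithm that estimates winding numbers by sampling. For $d\ge3$ it is $\min\{n^{d-1},n^d/k\}$ up to a polylogarithmic factor. The same bounds hold for approximate fixed points of Lipschitz maps that have index at least $k$ in absolute value and no approximate fixed point on the boundary.

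**Keywords:** Fixed point theorem, Brouwer degree, Winding number, Query complexity, Discrete Gaussian

## 1. INTRODUCTION

The Brouwer degree proves that a fixed point exists, and it also guides the search for one. When a domain is cut in two, the degrees of the parts add up to the degree of the whole, so an algorithm can always keep a part of nonzero degree. Hirsch, Papadimitriou and Vavasis [9] used winding numbers in this way in the plane. Chen and Deng [5] carried the method to every dimension for the direction-preserving functions of Iimura [11, 12]. They counted certain "bad cubes" on the boundary modulo two, and they proved that the deterministic query complexity on a grid of side $n$ is $\Theta(n^{d-1})$.

Chen and Teng [6] extended the lower bound to randomized algorithms. This contrasts with local search, where randomization helps [2]. Brânzei and Li [4] determined the cost of limiting the number of rounds. These lower bounds concern self-maps of a cube, whose index is one. Goldberg and Hollender [8] met larger indices in the Hairy Ball problem, where they lead to End-of-Line instances with several sources. They showed that the problem with polynomially many sources is still PPAD-complete.

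The degree on a grid can be as large as $\Theta(n^{d-1})$, and degree $k$ forces $\Omega(k)$ zeros. A parity count discards this information. *Does a large degree make a zero easier to find?* We know of no earlier study of this question in the query model.

For deterministic algorithms the answer is no, up to a constant fraction of the maximum degree. For randomized algorithms there is a threshold. In the plane the cost stays $\Theta(n)$ until $k=\sqrt n$, and then falls as $(n^2/k)^{2/3}$. In dimension three and above, ignoring logarithms, it stays $n^{d-1}$ until $k=n$, after which querying random points is optimal. So the plane is the only dimension in which one can beat both bisection and blind sampling by a polynomial factor.

The exponent $2/3$ has a simple origin. A square of side $m$ has winding number about $km^2/n^2$ on average. This number is a sum of $4m$ local terms, and sampling is cheaper than summing as long as the sum exceeds $\sqrt m$. The two quantities meet at $m=(n^2/k)^{2/3}$.

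Most of the work lies in the lower bounds. Earlier constructions hide the end of one path, and $k$ such instances side by side give only $(n^d/k)^{(d-1)/d}$. We hide $k$ units of flow together, inside a random circulation whose fluctuations mask them at every scale. In the plane the circulation comes from random matchings. In higher dimensions it is a discrete Gaussian on a tree of expanders, and we bound what an algorithm learns by the energy needed to reroute the hidden flow around its queries.

Section 2 states the results. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 treats Lipschitz maps, and Section 6 concludes.

## 2. DEFINITIONS

The dimension $d\ge2$ is fixed, and hidden constants may depend on it. We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$th unit vector, and $|\cdot|$ for the Euclidean norm.

**Definition 1.** A function $f:[n]^d\to\{0,\pm e_1,\dots,\pm e_d\}$ is *direction-preserving* if there are no $x,y$ with $|x-y|_\infty\le1$ and $f(x)=-f(y)\ne0$.

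The zeros of $f$ are the fixed points of $x\mapsto x+f(x)$. Let $\hat f$ be the piecewise linear extension of $f$ over the standard (Kuhn) triangulation of $[1,n]^d$. No simplex has two opposite labels, so $|\hat f|_1=1$ on every simplex without a zero vertex.

**Definition 2.** If $f$ has no zero on the boundary, $\deg f$ is the Brouwer degree of $\hat f$ on $\partial[1,n]^d$. The problem $\mathbf{DZP}^d(n,k)$ asks for a zero of such a direction-preserving $f$, given as a black box, under the promise $|\deg f|\ge k$.

Let $D(n,d,k)$ be its deterministic query complexity, and $R(n,d,k)$ its randomized query complexity with success probability $2/3$. Our upper bounds pay for every query. Our lower bounds hold even if all boundary values are given for free.

There is a constant $c_d\in(0,1]$ such that the following hold for all large $n$ and all $1\le k\le c_dn^{d-1}$.

**Theorem 1.** $D(n,d,k)=\Theta(n^{d-1})$.

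**Theorem 2.** *In the plane,*
$$R(n,2,k)=\Theta\big(\min\{n,\ (n^2/k)^{2/3}\}\big).$$
*For $d\ge3$, with $T=\min\{n^{d-1},\,n^d/k\}$,*
$$\Omega\big(T/\log^{5d+1}n\big)\le R(n,d,k)\le O(T).$$

## 3. ALGORITHMS FOR DZP

### 3.1 The Flux

We use an integer count in place of the parity count of [5].

**Definition 3.** The *flux* $\phi(C)$ through an oriented unit $(d-1)$-cube $C$ is the signed number of its simplices labelled exactly $e_1,\dots,e_d$. For a box $A$ with integer corners, $\phi(\partial A)$ is the sum of the fluxes through its boundary cubes, oriented outward.

One flux costs $2^{d-1}$ queries, and $|\phi(C)|\le(d-1)!$. The next lemma is standard.

**Lemma 1.** *The quantity $\phi(\partial A)$ is additive when $A$ is cut into boxes. It equals the degree on $\partial A$ if $f$ has no zero on $\partial A$. It vanishes if $f$ has no zero in $A$.*

**Proof.** Interior faces cancel, which gives additivity. If there is no zero on $\partial A$, then $\hat f$ maps $\partial A$ simplicially to the boundary of the cross-polytope, and $\phi(\partial A)$ counts the signed preimages of one facet. If there is no zero in $A$, this map extends to $A$ and so has degree zero. □

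In particular $|\deg f|=O(n^{d-1})$. The lemma gives two algorithms at once.

The first, $\mathbf{Bisect}(A)$, is that of [5]. Given a box with $\phi(\partial A)\ne0$, it halves every side of length at least two, keeps a part with nonzero flux, and repeats. It ends at a unit cube, which has a zero vertex. If the longest side of $A$ is $\ell$, it uses $O(\ell^{d-1})$ queries.

The second queries random points. A unit $d$-cube has boundary flux at most $2\,d!$ in absolute value, so $f$ has at least $k/(2^{d+1}d!)$ zeros. Hence $O(n^d/k)$ samples suffice.

This proves all our upper bounds except the planar one.

### 3.2 The Sampling Algorithm in the Plane

The *density* of a rectangle $A$ is $\phi(\partial A)/\mathrm{area}(A)$. We assume $\deg f\ge k$. To cover the other sign, run the algorithm a second time with $-\phi$ in place of $\phi$.

> **Algorithm SampleAndCut**$(f,k)$
>
> 1. Set $\mu=k/n^2$, $m=\lceil\mu^{-2/3}\rceil$ and $A=[1,n]^2$.
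> 2. Let $h\ge0$ be largest with $2^hm\le n-1$, or $h=0$ if there is none.
> 3. For $j=h-1$ down to $0$:
>    - halve both sides of $A$ to obtain four rectangles;
>    - estimate each density within $2^{-j/2}\mu/16$, with failure probability at most $2^{-j}/100$;
>    - replace $A$ by the rectangle with the largest estimate.
> 4. If $\phi(\partial A)\ne0$, output $\mathbf{Bisect}(A)$.

*Figure 1: The randomized algorithm for $d=2$*

All estimates are accurate with probability at least $0.92$. The density of a rectangle is a weighted average of the densities of its four parts, so round $j$ lowers it by at most $2^{-j/2}\mu/8$. It starts at $\mu$ or more and loses less than $\mu/2$ in total. The final rectangle therefore has positive flux. Its sides are at most $2m$, so line 4 finds a zero with $O(m)$ queries.

To estimate a density, choose a uniform boundary edge and multiply its flux by the ratio of perimeter to area. This is unbiased. In round $j$ the four rectangles have sides at least $2^jm$, so the sample is at most $4/(2^jm)$ in absolute value. By Hoeffding's inequality and $m^3\mu^2\ge1$, the round needs
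$$O\big(1+(j+1)2^{-j}(m\mu)^{-2}\big)=O\big(1+(j+1)2^{-j}m\big)$$
samples. Since $k\le4n$, we have $m\ge(n/4)^{2/3}$, and so $h=O(m)$. The total cost is $O(m)=O((n^2/k)^{2/3})$.

## 4. LOWER BOUNDS FOR DZP

### 4.1 Flows and Leaks

The reductions in [5, 6, 9] turn paths into functions. We need the same for flows. A *flow* on a graph is an antisymmetric function $F$ on oriented edges, and $\operatorname{div}F(v)$ is the net outflow at $v$. A *circulation* is a flow of divergence zero. In a grid we call direction $d$ *vertical*, and the face $x_d=1$ the *bottom*.

**Definition 4.** Let $\beta:[r]^d\to\{0,\dots,K\}$ be a known *supply* that vanishes off the bottom, with total $|\beta|_1\ge1$. In $\mathbf{LEAK}(r,K,\beta)$ one queries the edges of an integer flow $F$ on the grid graph $[r]^d$ with $|F|_\infty\le K$. The goal is to find a *leak*, a vertex $v$ with $\operatorname{div}F(v)\ne\beta(v)$.

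One problem *reduces* to another if each input of the first determines an input of the second, every query to which can be answered with $O(1)$ queries, and every solution of which yields a solution. The supply or boundary values of the new input must not depend on hidden data.

**Lemma 2.** *Let $g$ be a continuous map from a cube to $\mathbb R^d$ with $|g|_\infty>\varepsilon$ on the boundary. Lay the grid $[n]^d$ over the cube, and suppose each coordinate of $g$ varies by at most $\varepsilon$ on each grid cell. Put $f(z)=0$ if $|g(z)|_\infty\le\varepsilon$. Otherwise put $f(z)=\operatorname{sgn}(g_i(z))e_i$ for the first $i$ maximizing $|g_i(z)|$. Then $f$ is direction-preserving, has no boundary zero, and has the same degree as $g$.*

**Proof.** If $f(z)\ne0$ and $x$ lies in a cell with vertex $z$, then $\langle f(z),g(x)\rangle>0$. This excludes opposite labels in one cell. It also gives $\langle\hat f,g\rangle>0$ on the boundary, so the linear homotopy from $\hat f$ to $g$ avoids zero there. □

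**Lemma 3.** *For every $K$ there is $B$ such that $\mathbf{LEAK}(r,K,\beta)$ reduces to $\mathbf{DZP}^d(n,|\beta|_1)$ whenever $n>Br$.*

**Proof.** Give each vertex $v$ the cell $v+[-1,0]^d$. Fix a base point on the sphere $\Sigma=\{y:|y|_\infty=1\}$. For each direction $i$ and each integer $|t|\le K$, fix a continuous map $\gamma_{i,t}$ from a unit face with normal $e_i$ to $\Sigma$ that sends the boundary of the face to the base point and has degree $t$.

Put $\gamma_{i,F(v,v+e_i)}$ on the face between the cells of $v$ and $v+e_i$. Put $\gamma_{d,\beta(v)}$ on the face under each bottom vertex $v$, and the constant map on the remaining outer faces. The boundary of the cell of $v$ now has degree $\operatorname{div}F(v)-\beta(v)$. If this is zero, extend the map over the cell with values in $\Sigma$, by Hopf's theorem [15]. Otherwise extend it continuously with values in $\mathbb R^d$.

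There are finitely many types of cells, and we fix one extension for each. The resulting map $g$ on $[0,r]^d$ therefore has a modulus of continuity depending only on $d$ and $K$. Its boundary values depend only on $\beta$, and its degree is $-|\beta|_1$. For large $B$, Lemma 2 applies with $\varepsilon=1/2$. Each value of $f$ depends on at most $2d$ edges, and each zero lies inside the cell of a leak. □

**Lemma 4.** *Let $b:[m]^d\to\mathbb Z$ vanish off the boundary, sum to zero, and satisfy $|b|_\infty\le K$. Then $b=\operatorname{div}F$ for an integer flow with $|F|_\infty\le2dK$.*

**Proof.** Split $b$ into $2d$ parts, each supported on one face. Spread a part evenly along the lines normal to its face, leaving at most $K/m$ at each vertex in absolute value. Then average along the lines of each other direction in turn. This makes the part constant and sends at most $K$ through any edge. The $2d$ constants sum to zero, so a real flow with the required bound exists. The integrality theorem for network flows gives an integer one. □

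**Lemma 5.** *$\mathbf{LEAK}(r,K,\beta)$ reduces to $\mathbf{LEAK}(Kr,K_0,\beta')$, where $K_0=2d(2d+1)$ and $|\beta'|_1=|\beta|_1$. The constant in the reduction does not depend on $K$.*

**Proof.** Replace each vertex by a block of side $K$. Replace a flow of $t$ units on an edge by unit flows on the first $|t|$ edges between the two blocks. Split the supply into unit supplies in the same way. Balance the block of each non-leak by Lemma 4, and put no flow inside the block of a leak. □

The next lemma raises the degree by using many copies of one instance.

**Lemma 6.** *For every $K$ there is $c>0$ with the following property. Let $\kappa=|\beta|_1\le m^{d-1}/2$. If*
$$m\le cn,\qquad k\le cn^{d-1},\qquad k\le c\,(n/m)^d\kappa,$$
*then $\mathbf{LEAK}(m,K,\beta)$ reduces to $\mathbf{DZP}^d(n,k)$.*

**Proof.** Take $B$ from Lemma 3 for the capacity $(2d+1)K+1$, and let $q=\lfloor(n-1)/(Bm)\rfloor$. For small $c$ we have $q\ge1$, $k\le q^d\kappa$ and $k\le(qm)^{d-1}/2$. Then $t=\lceil k/(q^{d-1}\kappa)\rceil$ satisfies $t\le q$ and $t\kappa\le m^{d-1}$.

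Cut $[qm]^d$ into tiles of side $m$. In each vertical stack of tiles, put a copy of the same hidden flow in each of the lowest $t$ tiles, and give each of these tiles $\kappa$ vertical lines of its own. Supply one unit at the foot of each such line and carry it up to the bottom of its tile. Use Lemma 4 to move the arriving units to the places prescribed by $\beta$.

The total supply is $q^{d-1}t\kappa\ge k$, the added flow is known, and every leak is a copy of a leak. Now apply Lemma 3. □

### 4.2 A Deterministic Adversary

Theorem 1 follows from Section 3.1, Lemma 3 and the next lemma. Its heavy flats play the role of the sparse sets of [5], and the counting resembles that for nonblocking networks [7].

**Lemma 7.** *There is $K$, depending only on $d$, such that if $\beta$ consists of $k\le r^{d-1}/4$ unit supplies, then $\mathbf{LEAK}(r,K,\beta)$ needs $\Omega(r^{d-1})$ deterministic queries.*

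**Proof.** Let $s=d-1$ and identify the bottom with $U=[r]^s$. If $w,w'\in U$ differ only in coordinate $j$, the *hop* from $w$ to $w'$ climbs to height $w_j$, moves in direction $j$, and descends to $w'$. The *route* from $u$ to $v$ hops through the points
$$w^j=(v_1,\dots,v_j,u_{j+1},\dots,u_s),\qquad j=0,\dots,s.$$
The *owner* of a vertical edge above $w$ is $w$. The owner of an edge in direction $j\le s$ at $(x,z)$ is $x$ with coordinate $j$ replaced by $z$. A route uses an edge only if it visits the owner, and it uses the edge at most $2s$ times.

A *$j$-flat*, for $0\le j\le s$, is a set of $r^j$ points of $U$ with prescribed last $s-j$ coordinates. Let $Z$ be the set of owners of the edges queried so far. A flat is *heavy* if more than a fraction $1/(4s)$ of it lies in $Z$. A point is *unsafe* if it lies in a heavy flat. All points of $Z$ are unsafe, and at most $4s(s+1)|Z|$ points are unsafe.

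The adversary starts with the zero flow and a token on each supply. It keeps the tokens on distinct safe points, and these are exactly the leaks. Suppose a query enlarges $Z$ to $Z'$. Before answering, the adversary treats in turn each token whose position $u$ is unsafe for $Z'$. It moves the token to a point $v$ and adds a unit of flow along the route, choosing $v$ so that:

1. the route visits no point of $Z$;
2. for each $j\ge1$, fewer than $4s$ earlier routes had $w^j$ as their $j$th point;
3. $v$ is safe for $Z'$ and has never held a token.

For uniform $v$, the point $w^j$ is uniform in the $j$-flat of $u$. Since $u$ is safe for $Z$, we have $u\notin Z$, and $w^j\in Z$ with probability at most $1/(4s)$. A route whose $j$th point lies in this flat also starts in it, and each point starts at most one route. So condition 2 fails at $j$ with probability at most $1/(4s)$. Hence at least half of all $v$ satisfy conditions 1 and 2.

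Each move vacates a different unsafe point, so condition 3 excludes at most $k+8s(s+1)|Z'|$ points. A valid $v$ thus exists while $|Z'|<r^s/(32s(s+1))$.

By condition 1, earlier answers never change. By condition 2, each point is visited by at most $4s^2+1$ routes, so the flow is bounded by $K=2s(4s^2+1)$. When the algorithm outputs a vertex, the adversary adds its projection on the bottom to $Z$ and moves the tokens once more. The output is then not a leak. □

### 4.3 Hidden Charges

Both randomized bounds use the next lemma, a weighted form of Aaronson's relational adversary argument [1].

Let $\theta$ be a random index. For each $\theta$, let $P_\theta$ be a distribution on oracles, and let $\omega_\theta$ be a nonnegative weight on the possible queries. Write $\omega_\theta(S)$ for the total weight of a set $S$. Given $\delta>0$, call a deterministic algorithm *light for $\theta,\theta'$* if its set $S$ of queries always satisfies $\omega_\theta(S)\le\delta$ and $\omega_{\theta'}(S)\le\delta$.

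**Lemma 8.** *Suppose that*

- *(a) $\mathbb E_\theta\,\omega_\theta(e)\le1/N$ for every query $e$;*
- *(b) for all $\theta,\theta'$, the transcripts under $P_\theta$ and $P_{\theta'}$ of any algorithm light for $\theta,\theta'$ have total variation distance at most $1/10$.*

*Draw $\theta$, and then an oracle from $P_\theta$. An algorithm making at most $\delta N/20$ queries achieves $\omega_\theta(S)>\delta$ with probability at most $1/5$.*

**Proof.** Fix the coins of the algorithm and draw an independent copy $\theta'$ of $\theta$. Halt the algorithm just before the first query that would raise either weight above $\delta$. The halted algorithm is light. Let $X$ be the event that this query exists and would raise $\omega_\theta$ above $\delta$, and define $X'$ likewise for $\omega_{\theta'}$. If the full run achieves $\omega_\theta(S)>\delta$, then $X$ or $X'$ occurs.

Under $P_\theta$ the full run is independent of $\theta'$. By (a) and Markov's inequality, $X'$ has probability at most $1/20$. In the same way $X$ has probability at most $1/20$ when the oracle is drawn from $P_{\theta'}$. By (b), it has probability at most $3/20$ under $P_\theta$. □

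### 4.4 The Plane

**Lemma 9.** *Let $d=2$. There is a constant $K$ such that for every large $h$ some problem $\mathbf{LEAK}(m,K,\beta)$, with $m=\Theta(16^h)$ and $|\beta|_1=2\cdot4^h$, needs $\Omega(m)$ randomized queries.*

Lemma 6 applies to this problem when $16^h\le c'\min\{n,(n^2/k)^{2/3}\}$ for a small constant $c'$. The largest such $h$ gives the planar lower bound of Theorem 2.

**Proof.** The network is a fat-tree in the sense of Leiserson [13]. Take a complete $64$-ary tree of height $h$. A non-root node of height $j$ is joined to its parent by a *cable* of $w_j=16^{j+1}$ wires.

The index $\theta$ is a random set of *charged* nodes. The root is charged, and each charged internal node charges four uniformly chosen children. Put $a_j=2\cdot4^j$. Under $P_\theta$ each cable independently receives a uniform vector of signs $\pm1$, conditioned to have sum $a_j$ if its lower node is charged and sum $0$ otherwise. A sign is one unit of flow, directed toward the child when positive.

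*Reading signs.* Give a wire the weight $1/w_j$ if its lower node is charged and has height $j$, and weight zero otherwise. A node of height $j$ is charged with probability $16^{j-h}$. So (a) holds with $N=16^{h+1}$.

We check (b) with $\delta=1/100$. Only the cables of nodes charged in exactly one of $\theta,\theta'$ have different laws. In such a cable a light algorithm has read $t\le w_j/100$ wires, with some sum $y$. The next wire is positive with probability
$$\frac12+\frac{a-y}{2(w_j-t)},\qquad a\in\{0,a_j\}.$$
Both values $p,p'$ lie in $[0.4,0.6]$, because $a_j\le w_j/8$. Since $a_j^2=w_j/4$, the relative entropy of the answer is at most $(p-p')^2/0.24\le1/w_j$. By the chain rule the transcripts have relative entropy at most $2\delta$. Pinsker's inequality gives (b).

*Connecting the wires.* An internal node of height $j$ has $w_j+64w_{j-1}=5w_j$ wire *ends*. At the root, $a_h$ ends carrying one unit of supply each take the place of the missing cable. An end is *entering* or *leaving* according to the direction of its flow. Because $a_j=4a_{j-1}$, each internal node has equally many of the two kinds. Match them uniformly at random, independently at each node.

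These matchings can be sampled on demand. To find the partner of an end not yet matched, draw uniformly from the unmatched ends of its node, reading signs, until one of the opposite kind appears. This gives exactly the right conditional law. Half of the unmatched ends are of each kind, so the expected number of draws is two.

*The layout.* Let $L_0=1$ and $L_j=5w_j+8L_{j-1}$, so that $5w_j\le L_j\le10w_j$ for $j\ge1$. Put $m=L_h$. A node of height $j$ occupies a square of side $L_j$. If $j\ge1$, the first $5w_j$ rows and columns of the square are *reserved*, and the rest is divided among the $64$ children. The $p$th end sits where the $p$th reserved row and column meet. All ends of a leaf sit at its single vertex.

Draw each wire from its end in the parent to its end in the child, and each matched pair from its entering end to its leaving end. Every such path goes first horizontally and then vertically. Bring each unit of supply up its column from the bottom. Summing the flows along these paths gives a grid flow whose leaks are exactly the charged leaves.

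A path uses an edge only if one of its ends lies on the line through that edge. All ends on one line belong to nodes of one height. A wire or matched pair with an end in a non-root node stays within the square of that node's parent, and a line meets only eight children of this parent. So the flow on any edge is $O(1)$, and it is determined by the signs and partners of $O(1)$ known ends.

*Conclusion.* An algorithm that finds a leak with $T$ queries can thus be simulated with $O(T)$ expected sign queries. Stop the simulation at ten times that bound. It still finds a charged leaf with probability at least $2/3-1/10$. Reading one wire of that leaf gives weight at least $1/16>\delta$. By Lemma 8, $T=\Omega(16^h)$. □

### 4.5 Higher Dimensions

The layout above spends a whole row and column on each end, so a box of side $m$ holds only $O(m)$ ends. We now need $m^{d-1}$ of them. We use a fixed network instead, and make the flow values random.

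**Lemma 10.** *Let $d\ge3$ and $r=2^h$ with $h$ large. For some $\beta$ with $|\beta|_1=2r$, the problem $\mathbf{LEAK}(r,h^5,\beta)$ needs $\Omega(r^{d-1}/h)$ randomized queries.*

Lemma 5 turns this into a problem of constant capacity and side $m=h^5r$. Lemma 6 then applies when
$$r^{d-1}\le c'\min\{n^{d-1},n^d/k\}/\log^{5d}n$$
for a small constant $c'$. The largest such $r$ completes Theorem 2. The rest of this section proves Lemma 10.

**The network.** The dyadic boxes of $[r]^d$ form a tree whose leaves are the grid vertices. For a box $Q$ of side $m$, put $w_Q=m^{d-1}$ and let $Q'$ denote its parent. Let $H_Q$ be a multigraph on $w_Q$ vertices with degrees bounded by an absolute constant and edge expansion at least one (see [10]). That is, at least $|X|$ edges leave each vertex set $X$ with $|X|\le w_Q/2$.

The *cable* $M_Q$ matches the vertices of $H_Q$ to $w_Q$ distinct vertices of $H_{Q'}$. The root has no cable. Let $E_Q$ consist of the edges of $H_Q$ and $M_Q$. The union $G$ of all these graphs and cables has bounded degree and $O(r^d)$ edges.

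The index $\theta$ is a uniformly random grid line parallel to $e_1$. A box is *charged* if it meets $\theta$, which happens with probability $w_Q/r^{d-1}$. For $e\in E_Q$, put $\omega_\theta(e)=1/w_Q$ if $Q$ is charged, and $\omega_\theta(e)=0$ otherwise. Then (a) holds with $N=r^{d-1}$. We take $\delta=2^{-d-4}$.

**The signal.** Let $b_\theta$ equal $2$ at $r$ fixed vertices of the root expander, $-2$ at the $r$ charged leaves, and $0$ elsewhere. We build a real flow $\psi_\theta=\psi^0+\chi_\theta$ with divergence $b_\theta$.

By the max-flow min-cut theorem, any function on $H_Q$ that sums to zero and is bounded by $a$ is the divergence of a flow in $H_Q$ bounded by $a$. Let $\psi^0$ be such a flow that spreads the $2r$ supplied units evenly over the root expander.

The flow $\chi_\theta$ sends $2m/w_Q$ down each cable edge of each charged non-root box $Q$ of side $m$. A charged box of side $m>1$ has exactly two charged children. So it receives and passes on $2m$ units, with $O(m/w_Q)$ at each vertex, and we balance these inside $H_Q$. Since $d\ge3$, we have $m^2\le w_Q$. Therefore
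$$\chi_\theta(e)^2=O(\omega_\theta(e))\quad\text{for every edge }e.\tag{1}$$

**The noise.** Put $\sigma=h^2$ and $\rho(x)=\exp(-\pi|x|^2/\sigma^2)$, and let $\rho$ of a set be the sum over its elements. Let $P_\theta$ be the distribution on integer flows of divergence $b_\theta$ given by
$$P_\theta(F)\propto\rho(F-\psi_\theta).$$
We use the smoothing bound of Micciancio and Regev [14, Lemma 3.3 and the proof of Lemma 4.4].

**Fact.** *Let $\Lambda$ be a lattice of rank $\ell$ in a Euclidean space, containing $\ell$ independent vectors of length at most $\lambda$. Suppose $\sigma\ge\lambda\sqrt{\ln(2\ell(1+1/\eta))/\pi}$. Then for every $x$,*
$$\rho(x+\Lambda)=(1\pm\eta)\,c_\Lambda\,\rho(\Pi x),$$
*where $c_\Lambda=\sigma^\ell/\det\Lambda$ and $\Pi$ is the orthogonal projection onto the orthogonal complement of $\Lambda$.*

The next lemma is a standard pruning argument (compare [3]).

**Lemma 11.** *Delete $t<w/10$ edges from a graph with $w$ vertices and edge expansion at least one. Then one can delete at most $2t$ vertices so that what remains has edge expansion at least $1/2$.*

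**Proof.** Let $D$ be a largest vertex set with $|D|\le w/2$ that is left by at most $|D|/2$ surviving edges. Expansion gives $|D|\le2t$.

Suppose the rest contains a set $X$, of at most half its size, joined to the remainder of the rest by fewer than $|X|/2$ surviving edges. Then at most $|Y|/2$ surviving edges leave $Y=D\cup X$. By maximality $|Y|>w/2$, while $|Y|\le(w+|D|)/2\le3w/5$. So at least $2w/5$ edges originally left $Y$, and at most $3w/10$ of them survive. This contradicts $t<w/10$. □

For a set $S$ of edges, put $t_Q=|S\cap E_Q|$. If $t_Q<w_Q/10$, delete $S$ from $H_Q$ and apply Lemma 11. Call the deleted vertices *dead* and the remaining graph the *core*. If $t_Q\ge w_Q/10$, call all vertices of $H_Q$ dead. Let $S^*$ consist of $S$ and all edges with a dead endpoint, and let $\Lambda_S$ be the lattice of integer circulations that vanish on $S^*$.

Each core has diameter $O(h)$, and the tree has height $h$. So each component of $G-S^*$ has diameter $O(h^2)$. The fundamental cycles of a breadth-first forest then form a basis of $\Lambda_S$ with Euclidean lengths $O(h)$. For large $h$, the Fact therefore applies to every $\Lambda_S$ with $\eta=1/r$. This includes the lattice $\Lambda_\emptyset$ of all integer circulations. When $\Lambda_S=\{0\}$, its conclusion holds trivially.

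**Lemma 12.** *Let $\Delta=\psi_\theta-\psi_{\theta'}$. If $\omega_\theta(S)\le\delta$ and $\omega_{\theta'}(S)\le\delta$, then some real circulation $C$ agrees with $\Delta$ on $S^*$ and has $|C|^2=O(1)$.*

**Proof.** Let $\mathcal A$ be the set of boxes charged by $\theta$ or $\theta'$. It is closed under taking parents. Each $Q\in\mathcal A$ has $t_Q\le\delta w_Q$, and $\sum_{Q\in\mathcal A}t_Q/w_Q\le2\delta$. Hence, for $Q\in\mathcal A$,
$$|S^*\cap E_Q|=O(t_Q+t_{Q'}),\qquad |S^*\cap M_Q|\le3t_Q+2t_{Q'}\le w_Q/2,$$
where $t_{Q'}=0$ for the root. In particular, the cable edge of a leaf in $\mathcal A$ is not in $S^*$.

By (1), $\Delta(e)^2=O(1/w_Q)$ on $E_Q$ for $Q\in\mathcal A$, and $\Delta$ vanishes elsewhere. A box has $2^d$ children and $w_{Q'}=2^{d-1}w_Q$, so
$$\sum_{e\in S^*}\Delta(e)^2=O\Big(\sum_{Q\in\mathcal A}t_Q/w_Q\Big)=O(1).$$

Define $C_0=\Delta$ on $S^*$. On the other edges of each cable $M_Q$ with $Q\in\mathcal A$, give $C_0$ the constant value that makes its total over the cable zero. Put $C_0=0$ elsewhere. At least half of each such cable lies outside $S^*$, so Cauchy–Schwarz gives $|C_0|^2=O(1)$.

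The divergence of $C_0$ vanishes at the leaves and on every $H_Q$ with $Q\notin\mathcal A$, since $C_0$ is zero on all edges there. Consider a non-leaf $Q\in\mathcal A$. The divergence sums to zero over $H_Q$, because every cable has total zero. It vanishes at dead vertices, because $C_0=\Delta$ on their edges and $\operatorname{div}\Delta$ is supported on leaves. So it sums to zero over the core.

By Cheeger's inequality the core has Laplacian spectral gap $\Omega(1)$. The electrical flow in the core that cancels this divergence thus has squared norm at most a constant times the squared norm of the divergence. Add these flows to $C_0$ to obtain $C$. As $G$ has bounded degree, $|C|^2=O(|C_0|^2)=O(1)$. □

**Lemma 13.** *Condition (b) holds for large $h$.*

**Proof.** Let a light algorithm also read all of $S^*$ when it stops. This can only increase the distance between transcripts.

The function $\bar b=(b_\theta+b_{\theta'})/2$ is integer valued. Let $\bar P(F)\propto\rho(F-\bar\psi)$ on the integer flows of divergence $\bar b$, where $\bar\psi=(\psi_\theta+\psi_{\theta'})/2$. In each of $P_\theta$, $P_{\theta'}$ and $\bar P$, a flow differs from the center by a real circulation. By the Fact, all three normalizing constants are $(1\pm\eta)c_{\Lambda_\emptyset}$.

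Fix a transcript $\tau$ with $\bar P(\tau)>0$, and let $S$ be its set of original queries. Let $F$ be an integer flow of divergence $\bar b$ that produces $\tau$, and take $C$ from Lemma 12. The flow $\Delta-C$ vanishes on $S^*$ and has divergence $b_\theta-b_{\theta'}$. So the integer function $(b_\theta-b_{\theta'})/2$ sums to zero on each component of $G-S^*$. It is therefore the divergence of an integer flow $J$ that vanishes on $S^*$.

The flows producing $\tau$ under $\bar P$, $P_\theta$ and $P_{\theta'}$ form the cosets $F+\Lambda_S$, $F+J+\Lambda_S$ and $F-J+\Lambda_S$. Put $x=F-\bar\psi$ and $v=J-(\Delta-C)/2$. Then $v$ lies in the span of $\Lambda_S$, and
$$F+J-\psi_\theta=x-C/2+v,\qquad F-J-\psi_{\theta'}=x+C/2-v.$$
Apply the Fact to $\Lambda_S$, whose projection $\Pi$ kills $v$, and use the identity $\rho(y-z)\rho(y+z)=\rho(y)^2\rho(z)^2$. We obtain
$$\sqrt{P_\theta(\tau)P_{\theta'}(\tau)}\ \ge\ (1-O(\eta))\,\frac{c_{\Lambda_S}}{c_{\Lambda_\emptyset}}\,\rho(\Pi x)\,\rho(\Pi C/2)\ \ge\ \big(1-O(\eta+\sigma^{-2})\big)\,\bar P(\tau).$$
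Summing over $\tau$ shows that the two laws have Hellinger affinity $1-o(1)$. Their total variation distance is therefore $o(1)$. □

**Proof of Lemma 10.** We first bound the flow. For any vector $v$, completing the square and applying the Fact to $\Lambda_\emptyset$ gives
$$\mathbb E\exp\big(2\pi\langle F-\psi_\theta,v\rangle/\sigma^2\big)\le2\exp(\pi|v|^2/\sigma^2).$$
Take $v$ equal to $\pm h^3$ on one edge $e$ and zero elsewhere. Markov's inequality gives $\Pr[\,|F(e)-\psi_\theta(e)|\ge h^3]\le4e^{-\pi h^2}$. Since $|\psi_\theta|_\infty=O(1)$, a union bound gives $|F|_\infty\le2h^3$ with probability $1-o(1)$.

Next we embed $G$ in the grid, using random intermediate points as in [16]. Place the vertices of $H_Q$ bijectively on the bottom face of $Q$. For each edge of $H_Q$ or of a child's cable, choose an independent uniform point $z\in Q$. Join both endpoints to $z$ by correcting coordinates in the order $d,1,\dots,d-1$.

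Each vertical line of $Q$ holds $O(1)$ such endpoints, so these paths use a vertical edge $O(1)$ times. If $Q$ has side $m$, an edge in direction $i<d$ can be reached from $O(m^i)$ endpoints, each with probability $m^{-i}$. Over all levels, each grid edge has expected load $O(h)$. By the Chernoff and union bounds, some choice gives every edge load $O(h)$. Fix that choice, independently of $\theta$.

Send $F$ along these paths, and let $\beta$ be the supply of the root. With probability $1-o(1)$ the resulting grid flow is bounded by $O(h^4)\le h^5$. Its leaks are exactly the vertices of the line $\theta$. Each query to it costs $O(h)$ queries to $F$.

An algorithm with $T$ queries thus finds a charged leaf with probability at least $2/3-o(1)$, using $O(hT)$ queries to $F$. Reading the cable edge of that leaf gives weight at least $1>\delta$. By Lemmas 8 and 13, $T=\Omega(r^{d-1}/h)$. □

## 5. APPLICATION TO APPROXIMATE FIXED POINTS

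**Definition 5.** Let $\mathcal F:[0,1]^d\to\mathbb R^d$ be given as a black box, and put $g(x)=\mathcal F(x)-x$. Suppose that $g$ is $M$-Lipschitz in the maximum norm, that $|g|_\infty>\varepsilon$ on the boundary, and that $|\deg g|\ge k$. The problem $\mathbf{AFP}^d(M,\varepsilon,k)$ asks for a point with $|g(x)|_\infty\le\varepsilon$.

Up to sign, $\deg g$ is the fixed point index of $\mathcal F$. So for $k>1$ the map $\mathcal F$ is not a self-map of the cube.

**Theorem 3.** *Fix $d\ge2$. For a suitable $c_d'>0$, all large $M/\varepsilon$ and all $1\le k\le c_d'(M/\varepsilon)^{d-1}$, the bounds of Theorems 1 and 2 hold for $\mathbf{AFP}^d(M,\varepsilon,k)$ with $M/\varepsilon$ in place of $n$.*

**Proof.** Lemma 2 reduces the problem to $\mathbf{DZP}^d(\lceil M/\varepsilon\rceil+1,k)$. This gives the upper bounds.

Conversely, let $n=\lfloor M/(2d^2\varepsilon)\rfloor+1$ and let $f$ be an input of $\mathbf{DZP}^d(n,k)$. On each simplex, every partial derivative of $\hat f_i$ is a difference of $f_i$ along a grid edge, and so is at most one in absolute value. Hence $\hat f$ is $d$-Lipschitz, and
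$$g(x)=2d\varepsilon\,\hat f\big(\mathbf 1+(n-1)x\big)$$
is $M$-Lipschitz and has the same degree as $f$. On a simplex without a zero vertex, $|g|_\infty\ge2\varepsilon$. So the boundary condition holds, and every solution lies in a simplex with a zero vertex. Evaluating $g$, or finding that vertex, takes $d+1$ queries to $f$. □

## 6. CONCLUSION AND REMARKS

Randomization saves only a constant factor at degree one, but it saves a polynomial factor at large degree. For $k=\lfloor c_dn^{d-1}\rfloor$, deterministic algorithms still need $\Theta(n^{d-1})$ queries. Randomized algorithms need $\Theta(n^{2/3})$ in the plane and $O(n)$ in higher dimensions.

Inequality (1) shows why the plane is exceptional. A line of zeros puts about $m$ units of charge into a box of side $m$, while a sum of $m^{d-1}$ random boundary terms fluctuates by $m^{(d-1)/2}$. The fluctuations can cover the charge exactly when $d\ge3$.

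Two questions remain open. For $d\ge3$ our randomized bounds differ by a polylogarithmic factor, which we have not tried to minimize. Dimension three is the most delicate case, since there (1) is tight at every scale. Our lower bounds also leave out degrees between $c_dn^{d-1}$ and the maximum, where the boundary may leave too little room to hide the zeros.
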